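# On the Size of Optimal Polyhedral Reductions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polyhedral reduction replaces a Petri net by another one, whose markings are tied to the original markings by a Presburger formula. We ask how few places the new net can have. We consider input nets in which every transition is observable under its own name; the reduced net is unrestricted.

For a reversible marked net, the least number of unbounded places is exactly the rational extension complexity of the asymptotic cone of its reachability set. The least number of places is at most two more. A similar formula holds, within three places, for reversible initial markings that grow linearly with one parameter. These lower bounds apply to every net with the same traces. In the same setting, reductions that preserve partitioning are governed by the number of facets, which can be exponentially larger. Without reversibility, the least number of places is not computable, even up to an additive constant.

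**Keywords:** Petri nets, Polyhedral reductions, Extended formulations, Undecidability

## 1. Introduction

Polyhedral reductions [1, 2] simplify a Petri net while keeping arithmetic constraints from which its state space can be recovered. Amat, Dal Zilio and Le Botlan [3] express such a reduction as an equivalence $(N,C)\approxeq_E(N',C')$. Here $C$ and $C'$ are Presburger sets of initial markings, and $E$ is a Presburger relation between markings. They show that the validity of a given statement of this form is decidable.

Their procedure certifies a reduction, but it does not say whether a better one exists. This suggests the following question.

> Given $(N,C)$, what is the least number of places of $N'$, over all choices of $N'$, $C'$ and $E$?

We denote this number by $\mathrm{pl}(N,C)$. We study it for *plain* nets $N$, those that carry the default labeling of [3], where each transition is its own label. The net $N'$ may have silent transitions, repeated labels and arbitrary weights. We obtain three results.

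- **The optimum for reversible nets.** Suppose that the initial markings are $m_0+nh$, for $n\in\mathbb N$, and that each of them can be reached again from all its successors. The case $h=0$ is that of a single marked net. The reachability sets, divided by $n$, converge to a polyhedron $Q$. Let $\mathrm{xc}(Q)$ be the least number of inequalities in a rational linear system whose solution set projects onto $Q$. Then
$$\mathrm{xc}(Q)\le \mathrm{pl}(N,C)\le \mathrm{xc}(Q)+3,$$
where $C$ is the set of reachable markings. For $h=0$, the least number of unbounded places is exactly $\mathrm{xc}(Q)$ (Theorem 5.4).
- **The cost of partitioning.** Some model counting methods require the reduction to preserve partitioning [3]. Under this requirement, the same two inequalities hold with the number of facets of $Q$ in place of $\mathrm{xc}(Q)$ (Theorem 6.1).
- **Undecidability.** For general plain nets, no algorithm computes $\mathrm{pl}(N,C)$ within an additive constant (Theorem 7.1).

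The classical way to delete a place without changing firing sequences is to show that it is redundant, using a linear relation with other places [4]. Our upper bound creates new places instead. It rests on the correspondence between extended formulations and nonnegative factorizations, due to Yannakakis [5]. The main work is the converse: a nondeterministic net with silent transitions can do no better than such a linear encoding.

The closest work on minimizing counters is by Almagor, Avni, Sinclair-Banks and Yeshurun [6]. They establish a strict hierarchy by dimension, and show that dimension-minimality is undecidable for nondeterministic counter nets under language equivalence. Our first result identifies the exact minimum for the trace languages of reversible plain nets. Our undecidability result concerns a different equivalence, and deterministic inputs.

There is also a link with geometric dimension, the dimension spanned by the effects of cycles. Chen, Fu and Zheng [7] reduce reachability in geometric dimension two to systems with two counters. Corollary 5.5 shows that, in geometric dimension three, no fixed number of counters suffices if traces must be preserved.

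### Overview of the approach

Consider the net $N_d$ with a place $p_s$ for each $s\in\{+1,-1\}^d$. For $1\le i\le d$ and a sign $\varepsilon$, transition $t_i^\varepsilon$ takes a token from every place with $s_i=\varepsilon$ and gives one to every other place. Starting with $n$ tokens everywhere, the reachable markings are
$$x(p_s)=n-s\cdot\zeta,\qquad \zeta\in\mathbb Z^d,\quad \|\zeta\|_1\le n .$$
The polyhedron $Q$ is a cross-polytope, and each of the $2^d$ places defines a facet.

The usual extended formulation of the cross-polytope gives an equivalent net with $2d+1$ places, named $f$ and $y_i^{\varepsilon}$. A transition labeled $t_i^\varepsilon$ moves a token from $f$ to $y_i^\varepsilon$, or from $y_i^{-\varepsilon}$ to $f$. Silent transitions exchange one token in each of $y_i^+$ and $y_i^-$ for two tokens in $f$, in both directions. The relation $E$ is the linear system
$$p_s=f+2\sum_i y_i^{-s_i}.$$

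Our upper bounds generalize this construction. For the lower bounds, we run $N$ together with a candidate $N'$ and find a strongly connected part of the product that covers the state space of $N$. On this part, Farkas' lemma expresses each place of $N$ as a nonnegative combination of places of $N'$, up to a constant and a bounded error.

### Outline and contributions

Section 2 fixes notation. Section 3 turns cones into reductions, and Sect. 4 turns trace equivalences into factorizations. Section 5 combines the two, first for any number of parameters and then for one. Section 6 treats partitioning, and Sect. 7 proves undecidability.

## 2. Petri nets and parametric equivalence

### 2.1. Petri nets

A net $N=(P,T,\mathrm{Pre},\mathrm{Post})$ has markings in $\mathbb N^P$. The displacement of a transition is $\Delta(t)=\mathrm{Post}(t)-\mathrm{Pre}(t)$. Each transition has a label, possibly the silent label $\tau$.

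The *trace* of a firing sequence is its word of non-silent labels. We write $m\overset{\sigma}{\Rightarrow}m'$ if a sequence with trace $\sigma$ leads from $m$ to $m'$. The traces from $m$ form the set $L(N,m)$. We write $R(N,m)$ and $R(N,C)$ for the markings reachable from a marking or from a set. In a plain net, traces are just firing sequences.

Write $m\sim m'$ if the two markings are reachable from each other. This implies $m+u\sim m'+u$ for all $u\in\mathbb N^P$. A marking $m$ is *reversible* if $R(N,m)$ is its $\sim$-class.

We use Dickson's lemma and two known facts. Presburger sets of markings are the finite unions of linear sets, whose periods can be taken linearly independent [8, 9]. The relation $\sim$ is Presburger-definable [9, 10].

### 2.2. Parametric equivalence

The following definitions come from [3]. Let $C$ be a Presburger set. The pair $(N,C)$ is *coherent* if, whenever $m\in C$ and $m\overset{\sigma}{\Rightarrow}m'$ with $\sigma$ nonempty, some run from $m$ to $m'$ with trace $\sigma$ is in $C$ just after its last observable transition. For a plain net, this means that $C$ is closed under firing.

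**Definition 2.1 (Parametric Equivalence).** Let $(N_1,C_1)$ and $(N_2,C_2)$ be coherent, and let $E$ be a Presburger relation between their markings. We have $(N_1,C_1)\approxeq_E(N_2,C_2)$ if the following conditions hold, and also hold with the two nets exchanged.

- **(S1)** Each marking in $C_1$ is related to a marking in $C_2$.
- **(S2)** If $m_1$ is related to $m_2$, then so is every silent successor of $m_1$.
- **(S3)** If $m_1\in C_1$ is related to $m_2\in C_2$, if $m_1\overset{\sigma}{\Rightarrow}m_1'$, and if $m_1'$ is related to $m_2'$, then $m_2\overset{\sigma}{\Rightarrow}m_2'$.

We take the two sets of places to be disjoint, since sharing a place only adds an equation to $E$. Besides $\mathrm{pl}(N,C)$, we consider $\mathrm{ub}(N,C)$, the least number of places that are unbounded on $R(N',C')$, over all equivalent $(N',C')$.

**Lemma 2.2 (Decoding).** Let $N$ be plain, let $(N,C)\approxeq_E(N',C')$, and put $R'=R(N',C')$. Each $y\in R'$ is related to exactly one marking $\pi(y)$, and $\pi(R')=\pi(C')=C$. Moreover, for $y,y'\in R'$:

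1. if $y\overset{\sigma}{\Rightarrow}y'$, then $\pi(y)\overset{\sigma}{\Rightarrow}\pi(y')$;
2. the converse holds when $y\in C'$.

In particular, $L(N',y)=L(N,\pi(y))$ for $y\in C'$.

*Proof.* Let $y_0\overset{\sigma}{\Rightarrow}y$ with $y_0\in C'$, and choose $x_0\in C$ related to $y_0$. By coherence, $y$ is silently reachable from $C'$. By (S1) and (S2), it is related to a marking of $C$. By (S3), every $x$ related to $y$ satisfies $x_0\overset{\sigma}{\Rightarrow}x$. Since $N$ is plain, $x$ is unique.

Applying this argument to an extension of the run gives item 1. Item 2 is (S3) in the other direction, and $\pi(C')=C$ follows from (S1). ∎

### 2.3. Polyhedra

We write $\mathrm{cone}(U)$ for the set of nonnegative real combinations of the columns of $U$. For a set $R$ of markings, $\inf R$ is its componentwise minimum. In the definition of the *rational extension complexity* $\mathrm{xc}(Q)$, equations and variables are free; only inequalities are counted.

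We use Farkas' lemma and linear programming duality over $\mathbb Q$. We also use Hoffman's bound [11]: if $Ax\le b$ is feasible, a point that violates each inequality by at most $\delta$ is within distance $K\delta$ of a solution, where $K$ depends only on $A$.

## 3. Building reductions from cones

We first give a sufficient condition for the existence of a small equivalent net. Each new place stands for a vector of tokens of the old net.

**Definition 3.1 (Atlas).** Let $(N,C)$ be plain and coherent. An *atlas of width $r$* is a finite partition of $C$ into Presburger sets $C_\alpha$, together with rational matrices $U_\alpha$. Each $U_\alpha$ has rows indexed by $P$ and $r_\alpha\le r$ columns. We require:

- **(A1)** the points of $C_\alpha$ lie within bounded distance of $\mathrm{cone}(U_\alpha)$.

For each transition $t$ enabled somewhere in $C_\alpha$, we also require:

- **(A2)** the rows of $U_\alpha$ indexed by input places of $t$ are nonnegative;
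- **(A3)** firing $t$ from $C_\alpha$ always leads to the same part $C_{\alpha t}$, and $U_{\alpha t}$ is $U_\alpha$ with zero or more columns appended.

**Proposition 3.2 (Reduction from an Atlas).** If $(N,C)$ has an atlas of width $r$, then $\mathrm{ub}(N,C)\le r$ and $\mathrm{pl}(N,C)\le r+2$.

*Proof.* By (A1) and rounding, each $x\in C_\alpha$ can be written $b+U_\alpha y$ with $y\in\mathbb N^{r_\alpha}$ and $b$ bounded. The denominators of $b$ are also bounded, so $b$ ranges over a finite set $B_\alpha$.

The net $N'$ has $r$ places for $y$ and a finite control storing $(\alpha,b)$. As in the usual encodings of states by counters [12], we number the control states $0,\dots,s$ and store state $i$ as $(i,s-i)$ in two more places.

Call $b+U_\alpha y$ the *value* of $(\alpha,b,y)$. Let $C'$ consist of the markings whose value is in $C_\alpha$ and whose last $r-r_\alpha$ counters are zero. The relation $E$ pairs each element of $C'$ with its value.

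*Silent transitions.* For $b,b'\in B_\alpha$, take the minimal solutions in natural numbers of
$$b+U_\alpha u=b'+U_\alpha u',$$
or the minimal nonzero solutions if $b=b'$. Each gives a transition from $(\alpha,b)$ to $(\alpha,b')$ that consumes $u$ and produces $u'$. There are finitely many, and they preserve values.

Every solution is a sum of minimal nonzero homogeneous solutions, plus one minimal solution if $b\ne b'$. Firing the corresponding transitions therefore connects any two elements of $C'$ with the same value. This is the familiar construction of a Markov basis [13].

*Observable transitions.* Let $t$ be enabled somewhere in $C_\alpha$, and let $b\in B_\alpha$ and $b'\in B_{\alpha t}$. Take the minimal pairs $(u,u')$ such that
$$b'+U_{\alpha t}u'=b+U_\alpha u+\Delta(t)$$
and $b+U_\alpha u\ge\mathrm{Pre}(t)$ on the input places of $t$. Each gives a transition labeled $t$, from $(\alpha,b)$ to $(\alpha t,b')$, that consumes $u$ and produces $u'$.

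Suppose one of these fires from an element of $C'$ with value $x$. By (A2), $x$ enables $t$. By (A3), the new marking is in $C'$ and has value $x+\Delta(t)$. Conversely, if $x$ enables $t$, representations of $x$ and $x+\Delta(t)$ give a pair above a minimal one. So every representation of $x$ enables a transition labeled $t$.

Thus $C'$ is closed under firing, and hence coherent. Conditions (S1) and (S2) hold by construction. The simulation of steps in both directions, together with the silent connectivity of equal values, gives (S3). ∎

## 4. Extracting a factorization from a reduced net

In this section, $N$ is plain and $N'$ is an arbitrary labeled net with places $P'$. We use only equality of traces.

### 4.1. Classes of mutually reachable markings

Call a sequence $(z_n)$ of markings *steady* if each coordinate is constant or strictly increasing. Every infinite sequence has a steady subsequence.

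Given a steady sequence in any net, let $M$ be the set of integer vectors $w$ that are nonnegative on the constant coordinates and satisfy $z_n+w\sim z_n$ for all large $n$. This set is closed under addition. Indeed, let $w_1,w_2\in M$ and fix $n_0$ with $z_{n_0}+w_2\sim z_{n_0}$. For large $n$ we have $z_n+w_1\ge z_{n_0}$, so $z_n+w_1+w_2\sim z_n+w_1\sim z_n$.

Hence $\Lambda=M-M$ is a group, which we call the *lattice* of the sequence. The next lemma is a qualitative relative of Leroux's description of mutual reachability by lattices [10].

**Lemma 4.1.** There is a finite set $D$ such that, for every $n$, the $\sim$-class of $z_n$ is contained in $z_n+D+\Lambda$.

*Proof.* Otherwise there are markings $s_i\sim z_{n_i}$, for $i\in\mathbb N$, whose differences $s_i-z_{n_i}$ lie in distinct cosets of $\Lambda$. Choose $i<j$ with $n_i\le n_j$ and $s_i\le s_j$, and put
$$w=(s_j-z_{n_j})-(s_i-z_{n_i}).$$
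On constant coordinates, $w=s_j-s_i\ge0$. Moreover,
$$z_{n_j}+w=z_{n_i}+(s_j-s_i)\sim s_j\sim z_{n_j}.$$
So $w\in M$, a contradiction. ∎

### 4.2. Tracking a reversible net

For $J\subseteq P'$, let $N'_J$ be $N'$ with the places outside $J$ deleted. In the product $N\|N'_J$, silent transitions of $N'_J$ fire alone, and a transition labeled $t$ fires together with $t$.

A *tracking class* for a marking $m$ of $N$ is a $\sim$-class $S$ of some product $N\|N'_J$ such that:

- the projection of $S$ on $P$ is $R(N,m)$;
- $L(N'_J,y)\subseteq L(N,x)$ for every $(x,y)\in S$.

**Lemma 4.2 (Existence of a Tracking Class).** If $m$ is reversible and $L(N',m')=L(N,m)$, then $m$ has a tracking class $S$. It can be chosen so that, for each $(x,y)\in S$, the marking $y$ is the restriction to $J$ of an element of $R(N',m')$.

*Proof.* We use $\omega$-markings in the manner of Karp and Miller [14]. Let $Z$ be the closure, in $\mathbb N^P\times(\mathbb N\cup\{\omega\})^{P'}$, of the reachability set of $N\|N'$ from $(m,m')$.

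A finite sequence fireable from a limit is fireable from all sufficiently close approximations. So $Z$ is closed under firing. Since $N$ is plain and $L(N',m')\subseteq L(N,m)$, it also follows that every trace of $y$ is fireable from $x$, whenever $(x,y)\in Z$.

If $m$ enables nothing, take the class of $(m,m')$. Otherwise, reversibility gives an infinite run
$$m=x_0\xrightarrow{t_1}x_1\xrightarrow{t_2}\cdots$$
that visits every element of $R(N,m)$ infinitely often. Call $(i,y)$ *good* if $(x_i,y)\in Z$ and every finite prefix of $t_{i+1}t_{i+2}\cdots$ is a trace of $y$. The pair $(0,m')$ is good. Choose a good pair $(i,y)$ with as many $\omega$ entries as possible.

For each $k$, choose $y^{(k)}$ with $y\overset{t_{i+1}}{\Longrightarrow}y^{(k)}$ such that $t_{i+2}\cdots t_{i+k}$ is a trace of $y^{(k)}$. A nondecreasing subsequence has a limit $y'$, and $(i+1,y')$ is good. By maximality, $y'$ has no new $\omega$. The subsequence is therefore eventually constant, and $y\overset{t_{i+1}}{\Longrightarrow}y'$. Repeating this step gives an infinite run through markings $(x_j,y_j)$, for $j\ge i$, with every $(j,y_j)$ good.

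Choose $j_1<j_2<\cdots$ with $x_{j_l}=m$ and $y_{j_1}\le y_{j_2}\le\cdots$. Suppose $y_{j_l}\ne y_{j_1}$. Iterating the run between these positions gives a limit $(m,y'')\in Z$, where $y''\ge y_{j_1}$ has a new $\omega$. Then $(j_1,y'')$ is good, contrary to maximality.

So the run returns to $(m,y_{j_1})$ infinitely often. Let $J$ be the set of finite coordinates of $y_{j_1}$. The class of $(m,y_{j_1}|_J)$ contains the rest of the run, restricted to $P\cup J$. Its elements, completed by $\omega$, belong to $Z$. This gives all the required properties. ∎

### 4.3. The factorization

**Lemma 4.3 (Factorization).** Let $S_n$ be tracking classes for markings $m_n$, all with the same $J$, and put $R_n=R(N,m_n)$. There is a nonnegative rational $P\times J$ matrix $U$ such that, along an infinite subsequence,
$$x=\inf R_n+Uy+O(1)\qquad\text{for all }(x,y)\in S_n .$$
The error bound is independent of $n$, $x$ and $y$.

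*Proof.* We construct one row at a time, passing to a further subsequence for each. Fix $p\in P$, and choose $z_n=(x_n,y_n)\in S_n$ with $x_n(p)=(\inf R_n)(p)$. We may assume that $(z_n)$ is steady. Let $\Lambda=M-M$ be its lattice, and let $J_0\subseteq J$ be the set of coordinates on which $y_n$ is constant. We claim that
$$(v,u)\in\Lambda\ \text{ and }\ u|_{J_0}\ge0\quad\Longrightarrow\quad v(p)\ge0. \tag{1}$$

Write $(v,u)=(v_1,u_1)-(v_2,u_2)$ with both terms in $M$. For some $n_0$, the product has a run from $z_{n_0}+(v_2,u_2)$ to $z_{n_0}$. Its trace $\sigma$ has displacement $-v_2$ in $N$, and is a trace of $y_{n_0}+u_2$.

For large $n$ we have $y_n+u_1\ge y_{n_0}+u_2$. This holds on $J_0$ by hypothesis, and elsewhere because $y_n$ tends to infinity. So $\sigma$ is a trace of $y_n+u_1$. Since $z_n+(v_1,u_1)\in S_n$, the word $\sigma$ is fireable from $x_n+v_1$. Hence $x_n+v\in R_n$, and the choice of $x_n$ gives (1).

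By Farkas' lemma, there is a rational $\mu_p\ge0$, supported on $J_0$, such that $v(p)=\mu_p\cdot u$ on $\Lambda$. Lemma 4.1 now gives
$$x(p)-x_n(p)=\mu_p\cdot(y-y_n)+O(1)\qquad\text{on }S_n .$$
The term $\mu_p\cdot y_n$ is constant, so $\mu_p$ is the required row. ∎

## 5. Optimal reductions of reversible nets

### 5.1. Any number of parameters

**Definition 5.1 (Rank).** Let $U$ be a nonnegative rational matrix with $r$ columns, and let $\beta\in\mathbb N$. The pair $(U,\beta)$ *fits* a marking $m$ if every point of $R(N,m)$ is within distance $\beta$ of $\inf R(N,m)+U\mathbb N^r$, in the maximum norm. The rank $\mathrm{rk}(N,C_0)$ is the least $r$ for which finitely many such pairs suffice to fit all markings of $C_0$.

The identity matrix shows that the rank is at most $|P|$.

**Theorem 5.2 (Rank Bounds).** Let $N$ be plain, let $C_0$ be a set of reversible markings, and put $\rho=\mathrm{rk}(N,C_0)$.

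1. Suppose a net $N'$ has, for each $m\in C_0$, a marking $m'$ with $L(N',m')=L(N,m)$. Then at least $\rho$ places of $N'$ are unbounded on the union of the sets $R(N',m')$.
2. Suppose $C_0$ is a finite union of linear sets with at most $k$ periods each. Then $C=R(N,C_0)$ is Presburger, and
$$\rho\le\mathrm{ub}(N,C)\le\rho+k,\qquad \rho\le\mathrm{pl}(N,C)\le\rho+k+2 .$$

*Proof.* For item 1, suppose that only $r<\rho$ places are unbounded. Enumerate the pairs $(U,\beta)$ with $r$ columns, and choose $m_n\in C_0$ fitted by none of the first $n$.

Lemma 4.2 gives tracking classes, which have the same $J$ along a subsequence. Apply Lemma 4.3. The columns of bounded places contribute $O(1)$, so we may delete them. After padding with zero columns, we obtain one pair with $r$ columns that fits infinitely many $m_n$. This is a contradiction.

The lower bounds in item 2 follow from item 1 and Lemma 2.2. For the upper bounds, note that $R(N,x)$ is the $\sim$-class of $x$ for every $x\in C$. Hence $C$, the function $x\mapsto\inf R(N,x)$ on $C$, and the markings of $C$ fitted by a given pair are all Presburger-definable.

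The image of a Presburger function on $\mathbb N^k$ is a finite union of linear sets with at most $k$ periods. To see this, decompose its graph into linear sets with independent periods, and observe that each projects injectively into $\mathbb N^k$. The vectors $\inf R(N,x)$ therefore form a finite union of sets $c+H\mathbb N^k$ with $H\ge0$.

Assign to each $x\in C$ the first combination of a pair $(U,\beta)$ that fits $x$ and a set $c+H\mathbb N^k$ that contains $\inf R(N,x)$. This defines a finite Presburger partition whose parts are closed under firing. With the matrices $[U\ H]$, it is an atlas of width $\rho+k$. Proposition 3.2 applies. ∎

### 5.2. One parameter

A *reversible family* of a plain net is a sequence $m_n=m_0+nh$ of reversible markings, where $h\in\mathbb N^P$. Put $R_n=R(N,m_n)$ and $C=\bigcup_nR_n$. The *limit shape* $Q$ is the set of limits of sequences $x_n/n$ with $x_n\in R_n$. For $h=0$, it is the asymptotic cone of $R(N,m_0)$.

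**Lemma 5.3 (Limit Shape).** Let $V$ be the real span of the lattice of $(m_n)$. Then $Q=(h+V)\cap\mathbb R_+^P$. Moreover:

1. $R_n$ lies within distance $O(1)$ of $(n+1)Q$;
2. for each rational $\xi\in Q$, there are $x_n\in R_n$ with $x_n=n\xi+O(1)$.

*Proof.* It suffices to prove both items for the polyhedron $(h+V)\cap\mathbb R_+^P$, since its rational points are dense in it. By Lemma 4.1, $R_n$ is within bounded distance of $(n+1)h+V$. Its points are nonnegative, so Hoffman's bound gives item 1.

For item 2, write $\xi=h+(w_1-w_2)/k$ with $w_1,w_2\in M$. For a large $n_0$, the marking $s=m_{n_0}+w_2$ satisfies $s\sim m_{n_0}$ and $s+w_1-w_2\sim s$. Thus $s+k\xi\sim s+kh$. Both $k\xi$ and $kh$ are nonnegative, so replacing one summand at a time gives
$$s+jk\xi\sim s+jkh\sim m_{n_0+jk}\qquad(j\in\mathbb N).$$
Adding $ih$, for $0\le i<k$, covers all $n\ge n_0$. ∎

If $h$ is positive on every place, every transition is enabled at $m_n$ for large $n$. Then $V$ is the span of the vectors $\Delta(t)$, and $Q$ is the polyhedron given by the place invariants.

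**Theorem 5.4 (Optimal Reductions are Extended Formulations).** For a reversible family of a plain net, with limit shape $Q$,
$$\mathrm{xc}(Q)\le\mathrm{pl}(N,C)\le\mathrm{xc}(Q)+3 .$$
The lower bound holds for every net that has, for each $n$, a marking with the same traces as $m_n$. If $h=0$, or if $Q$ is a polytope with more than one point, then
$$\mathrm{ub}(N,C)=\mathrm{xc}(Q)\qquad\text{and}\qquad\mathrm{pl}(N,C)\le\mathrm{xc}(Q)+2 .$$

*Proof.* We show that the rank $\rho$ of the family equals $\mathrm{xc}(Q)$. The argument follows Yannakakis [5]. Let $c\ge0$ be the componentwise minimum of $Q$, a rational vector. Lemma 5.3 gives $\inf R_n=nc+O(1)$.

Some pair $(U,\beta)$ with $\rho$ columns fits infinitely many $m_n$. Dividing by $n$ gives $Q\subseteq c+\mathrm{cone}(U)$. Since $c$ and $U$ are nonnegative, $Q$ is the projection of the system
$$\xi\in h+V,\qquad \xi=c+Uy,\qquad y\ge0 .$$
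Hence $\mathrm{xc}(Q)\le\rho$.

Conversely, take a rational system with $\mathrm{xc}(Q)$ inequalities that projects onto $Q$, and let $y$ be its vector of slacks. Apply duality to the minimization of each coordinate. This gives a rational $U\ge0$ such that $\xi=c+Uy$ on all solutions. By Lemma 5.3, the matrix $U$ and a suitable $\beta$ fit every $m_n$. So $\rho\le\mathrm{xc}(Q)$.

Theorem 5.2 now applies with $k=1$, or with $k=0$ if $h=0$.

Finally, let $Q$ be a polytope on which some coordinate is not constant. Adding the dual solutions for the minimum and maximum of that coordinate, and scaling, gives a rational $\nu\ge0$ with $\nu\cdot y=1$ on all solutions. Then $Q\subseteq\mathrm{cone}(U+c\nu^{\mathsf T})$. This single matrix is an atlas of width $\mathrm{xc}(Q)$. ∎

The two control places cannot always be avoided. A bounded net that alternates two transitions has $Q=\{0\}$. No net with a single place has the same traces, because its markings would be totally ordered.

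Lower bounds on extension complexity now transfer to Petri nets.

**Corollary 5.5.** For every $q\ge3$, there is a reversible marked plain net with $q$ places and six transitions, whose reachable markings span a space of dimension three, such that every marked net with the same traces has $\Omega(\sqrt{q/\log q})$ unbounded places.

*Proof.* There are $q$-gons with integer vertices and extension complexity $\Omega(\sqrt{q/\log q})$, even when real coefficients are allowed [15, Theorem 8]. After a rational translation, write one as $\{\zeta:A\zeta\le b\}$ with integer data and $b>0$.

Take six transitions with displacements $\pm Ae_1$, $\pm Ae_2$ and $\pm b$, each consuming the negative part of its displacement. Each has an inverse, so the empty marking is reversible. From it we can reach $jb$ and $jb\pm Ae_i$ for large $j$. Its limit shape is thus $\{\lambda b-A\zeta\}\cap\mathbb R_+^q$. The equation $\lambda=1$ cuts out a copy of the polygon without adding an inequality. Apply Theorem 5.4. ∎

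## 6. The cost of preserving the state space partition

An equivalence *preserves partitioning* [3] if distinct reachable markings of $N'$ are related to disjoint sets of markings of $N$. For a plain net $N$, this says that the map $\pi$ of Lemma 2.2 is injective.

**Theorem 6.1 (Partitioning and Facets).** Consider a reversible family of a plain net, whose limit shape $Q$ has $f$ facets. Among the reductions of $(N,C)$ that preserve partitioning, the least number of places lies between $f$ and $f+3$.

*Proof. Lower bound.* Since $\pi$ is injective and $\pi(C')=C$, we have $R'=C'$. Put $\varphi=\pi^{-1}$. By Lemma 2.2, the sets $S_n=\{(x,\varphi(x)):x\in R_n\}$ are tracking classes with $J=P'$. Along a subsequence, Lemma 4.3 gives
$$x=nc+U\varphi(x)+O(1)\qquad(x\in R_n), \tag{2}$$
where $c$ is the componentwise minimum of $Q$.

We may assume that $(m_n,\varphi(m_n))$ is steady. Its lattice contains no vector $(0,u)$ with $u\neq0$, since $S_n$ is the graph of a function. So the lattice is contained in the graph of a linear map $A$. By Lemma 4.1,
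$$\varphi(x)=\varphi(m_n)+A(x-m_n)+O(1)\qquad(x\in R_n). \tag{3}$$

Discard the coordinates of $P'$ whose column in $U$ is zero. By (2), the remaining coordinates of $\varphi(m_n)$ are $O(n)$. We may therefore assume that $\varphi(m_n)/n$ converges to a vector $e$. Put $\ell(\xi)=e+A(\xi-h)$. Apply (2) and (3) to the sequences of Lemma 5.3 and divide by $n$. We obtain
$$\ell(\xi)\ge0\quad\text{and}\quad\xi=c+U\ell(\xi)\qquad(\xi\in Q).$$

Each facet has the form $Q\cap\{\xi(p)=0\}$, where $\xi(p)$ is not identically zero on $Q$. Then $c(p)=0$, and every $\ell_j$ with $U_{pj}>0$ vanishes on the facet. At least one of these functions is not identically zero on $Q$, so its zero set in $Q$ is exactly that facet. Distinct facets thus require distinct places $j$.

*Upper bound.* Choose a set $F\subseteq P$ with one defining coordinate for each facet. Duality gives a rational $U\ge0$ such that $\xi=c+U\xi|_F$ on $Q$. For $x\in C$, let $n$ be least with $x\in R_n$. By reversibility, firing does not change $n$. Encode $x$ by
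$$(b,\ n,\ x|_F),\qquad b=x-nc-Ux|_F .$$
This encoding is injective and Presburger. By Lemma 5.3, $b$ ranges over a finite set $B$, which we store in two places.

Let $t\in T$ and $b\in B$ be such that $b'=b+\Delta(t)-U\Delta(t)|_F$ is in $B$. For each minimal $(n,y)$ with
$$b+nc+Uy\ge\mathrm{Pre}(t)\quad\text{and}\quad y+\Delta(t)|_F\ge0,$$
add a transition labeled $t$ that replaces $(b,n,y)$ by $(b',n,y+\Delta(t)|_F)$. Both conditions are upward closed. On encoded markings, the new net therefore performs exactly the steps of $N$. Taking $E$ to be the graph of the encoding, and $C'$ its image, gives a reduction with $f+3$ places. ∎

For the net $N_d$ of the introduction, a reduction that preserves partitioning needs $2^d$ places, whereas $2d+1$ suffice without this requirement.

## 7. Undecidability

We now drop reversibility.

**Theorem 7.1 (The Optimum is not Computable).** Given a plain coherent net $(N,C)$ and an integer $r$, it is undecidable whether $\mathrm{pl}(N,C)\le r$. Moreover, no algorithm approximates $\mathrm{pl}(N,C)$ on such nets within a fixed additive constant.

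Fix an integer $c\ge8$ and put $g=9c^2$. From a deterministic two-counter machine, started on zero counters, we construct $(N,C)$ such that
$$\begin{aligned}
\text{the machine accepts}&\ \Longrightarrow\ \mathrm{pl}(N,C)\le g+8,\\
\text{the machine rejects}&\ \Longrightarrow\ \mathrm{pl}(N,C)>g+c .
\end{aligned}\tag{4}$$
These machines simulate Turing machines [16], so the two cases are recursively inseparable. As $c$ is arbitrary, (4) proves the theorem.

The net carries data that have two economical encodings. One is forced at the start of the computation, and it is excluded at rejection. A small reduced net cannot change from one encoding to the other along an edge.

### 7.1. The construction

Give the machine a third counter, incremented at every step. Present it as a finite set of rules, each with a source state, a target state, a guard and a constant update. Halting states have no rules.

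Define a graph with three kinds of *nodes*: configurations, steps and a root. A step is a rule together with counter values at which it applies. It has an edge to its source configuration and an edge to its target configuration. The root has an edge to the initial configuration.

Let $\Gamma$ be the undirected connected component of the root. If the machine halts, determinism implies that every configuration in $\Gamma$ leads to the same halting configuration, as in Post's argument for Thue systems [17]. The third counter bounds the length of these computations, so $\Gamma$ is finite. It then contains a rejecting configuration exactly when the machine rejects.

Let $G=(\mathbb Z/3c\mathbb Z)^2$, a torus with $g$ points. For $i\in G$, put
$$\Theta_i=\{i,\ i+(1,0),\ i+(0,1)\}.$$
Two distinct such triangles share at most one point, and each point lies in three of them. Let $A$ be the $G\times G$ matrix whose row $i$ has entry $3$ at $i$, entry $1$ at the other points of $\Theta_i$, and zeros elsewhere. By diagonal dominance, $A$ is invertible and the entries of $A^{-1}$ lie in $[-1,1]$. Put $\kappa=|\det A|$.

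The net stores a node using three counters and one control place for each state, each rule and the root. It has *data places* $p_j$ and $q_j$ for $j\in G$; we write their contents as a pair of vectors. It also has a place $\mathit{run}$, and a place $\mathit{test}_s$ for each data place $s$. The transitions are as follows.

- *Moves* realize the edges. There are two for each rule and one for the root. They read $\mathit{run}$, leave the data unchanged, and do not check guards.
- Transition $a_j$ reads $\mathit{run}$ and adds $(e_j,Ae_j)$ to the data.
- Transition $b_i$ reads $\mathit{run}$ and the rejecting state. It adds the nonnegative integer vector $\kappa(A^{-1}e_i+\mathbf 1,\ e_i)$.
- Transition $\mathit{start}_s$ moves the token from $\mathit{run}$ to $\mathit{test}_s$. If $s$ is one of the places $p_j$, it also reads the root place.
- Transition $\mathit{dec}_s$ reads $\mathit{test}_s$ and removes one token from $s$.

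We call $a_j$ and $b_i$ *additions*. The places $q_i$ are *testable* at every node, and the places $p_j$ only at the root.

A marking belongs to $C$ if it is obtained as follows. Choose a node, mark $\mathit{run}$, and take as data any sum of additions available at that node. Optionally, start a test available at that node and remove some tokens from the tested place. The set $C$ is effectively Presburger and closed under firing. The zero tests of the machine are enforced by $C$, which admits only applicable steps.

### 7.2. The accepting case

Partition $C$ according to whether the node belongs to the finite set $\Gamma$, and according to which of $\mathit{run}$ and the places $\mathit{test}_s$ is marked. Every matrix starts with three unit columns for the machine counters. The remaining columns act on the data.

| Node | Columns under $\mathit{run}$ | Appended under $\mathit{test}_{q_i}$ | Appended under $\mathit{test}_{p_j}$ |
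|---|---|---|---|
| in $\Gamma$ | $(e_l,Ae_l)$ for $l\in G$ | $(e_l,Ae_l-A_{il}e_i)$ for $l\in\Theta_i$ | $(0,Ae_j)$ |
| outside $\Gamma$ | $(A^{-1}e_l,e_l)$ for $l\in G$, and $(\mathbf 1,0)$ | $(A^{-1}e_i,0)$ | not testable |

No $b_i$ is available in $\Gamma$. In both rows of the table, the columns under $\mathit{run}$ therefore generate all available additions. The appended columns are those that contribute to the tested place, with this contribution erased. The enlarged cone thus contains every partial removal from that place. This proves (A1).

Negative entries occur only outside $\Gamma$, and only in rows $p_j$, which no transition enabled there uses as input. This proves (A2), and (A3) is immediate. The atlas has width $g+6$, so $\mathrm{pl}(N,C)\le g+8$.

### 7.3. The rejecting case

Suppose that $(N,C)\approxeq_E(N',C')$ with $|P'|\le g+c$. We use $R'$ and $\pi$ from Lemma 2.2. For a node $\gamma$, let $T_\gamma$ be its set of additions. Let $X_\gamma$ be the set of markings of $C$ at $\gamma$ in which $\mathit{run}$ is marked.

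**Lemma 7.2 (Local Factorization).** For each node $\gamma$, there are a marking $x_\gamma\in X_\gamma$, vectors $u_t\in\mathbb N^{P'}$ and integers $k_t\ge1$, for $t\in T_\gamma$, with the following properties.

1. If $y\in R'$ and $\pi(y)$ is reachable from $x_\gamma$, then $y+u_t\in R'$ and $\pi(y+u_t)=\pi(y)+k_t\Delta(t)$.
2. For each place $s$ testable at $\gamma$, there is a rational $\mu_s\ge0$ with $\mu_s\cdot u_t=k_t\Delta(t)(s)$ for all $t\in T_\gamma$.

*Proof.* Decompose $C'$ into finitely many linear sets. A *$t$-pump* at $y$ is a pair $(u,k)$, with $k\ge1$ and $y\overset{t^k}{\Rightarrow}y+u$, such that $y$ belongs to one of these linear sets and $u$ is a sum of its periods. Then $u\ge0$ and $y+u\in C'$. The same pair is a pump at every larger element of that linear set. By Dickson's lemma, a fixed finite set of pairs provides a $t$-pump at every marking that has one.

From any $y\in C'$ with $\pi(y)\in X_\gamma$, Lemma 2.2 gives an infinite sequence in $C'$ whose steps have trace $t$. Dickson's lemma, applied to the coefficients of the periods, shows that some term has a $t$-pump.

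We can therefore build one infinite run from $C'$, with observable labels in $T_\gamma$, that executes pumps from our finite set for all $t\in T_\gamma$ in turn, forever. For each $t$, choose a pair $(u_t,k_t)$ used infinitely often.

Let $z\in C'$ be a point of this run after each chosen pair has been used, and put $x_\gamma=\pi(z)$. Repeating a pump once more shows that $z+u_t\in R'$, with value $x_\gamma+k_t\Delta(t)$ under $\pi$. If $x_\gamma\overset{\sigma}{\Rightarrow}\pi(y)$, then $z\overset{\sigma}{\Rightarrow}y$ by Lemma 2.2. Hence $z+u_t\overset{\sigma}{\Rightarrow}y+u_t$, which proves item 1.

For item 2, take integers $\lambda_t$ such that $u=\sum_t\lambda_tu_t\ge0$. Modify the run in two stages. First insert $\lambda_t$ extra repetitions of the chosen $t$-pump for each positive $\lambda_t$. Later in the run, delete $|\lambda_t|$ of its occurrences for each negative $\lambda_t$.

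The surplus over the original run is nonnegative during the insertions, and at least $u$ during the deletions. So the modified run is fireable. For a later point $z'\in C'$ of the original run, we get $z'+u\in R'$ and
$$\pi(z'+u)=\pi(z')+\sum_t\lambda_tk_t\Delta(t).$$
The word $\mathit{start}_s\,\mathit{dec}_s^{\,\pi(z')(s)}$ is a trace of $z'$, hence of $z'+u$, and hence of $\pi(z'+u)$. It follows that $\sum_t\lambda_tk_t\Delta(t)(s)\ge0$. Farkas' lemma gives $\mu_s$. ∎

Let $W_\gamma$ be the $P'\times G$ matrix with columns $u_{a_j}/k_{a_j}$, and let $U_\gamma$ have rows $\mu_{q_i}$. Item 2 gives a nonnegative factorization $A=U_\gamma W_\gamma$.

**Lemma 7.3 (Adjacent Nodes).** If there is an edge from $\gamma$ to $\gamma'$, then $W_\gamma-W_{\gamma'}$ has rank at most $c$.

*Proof.* Since $T_\gamma\subseteq T_{\gamma'}$, the markings $x_\gamma$ and $x_{\gamma'}$ have a common successor $x\in X_{\gamma'}$. Choose $y\in R'$ with $\pi(y)=x$. Let $\lambda,\lambda'\in\mathbb N^G$ have entries divisible by all the numbers $k_{a_j}$ of both nodes. By repeated use of item 1 of Lemma 7.2, the marking
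$$\pi(y+W_\gamma\lambda+W_{\gamma'}\lambda')$$
exceeds $x$ by $\lambda+\lambda'$ on the places $p_j$.

Clear denominators and separate positive and negative parts. Since $\pi$ is a function, we find that $W_\gamma\lambda+W_{\gamma'}\lambda'=0$ implies $\lambda+\lambda'=0$ for all rational $\lambda,\lambda'$. Hence
$$W_\gamma\lambda+W_{\gamma'}\lambda'\longmapsto\lambda+\lambda'$$
is a well-defined linear map from a subspace of $\mathbb Q^{P'}$ onto $\mathbb Q^G$. Its kernel has dimension at most $c$ and contains the image of $W_\gamma-W_{\gamma'}$. ∎

Let $Y_\gamma$ be the set of $j\in G$ such that no row of $W_\gamma$ has support $\{j\}$. Call $\gamma$ *fine* if $|Y_\gamma|\le c^2$. At a fine node, at least $g-c^2$ rows have distinct singleton supports, and at most $c^2+c$ other rows remain.

**Lemma 7.4 (Dichotomy).** If $\gamma$ is not fine, then $W_\gamma$ has at least $g-c^2$ rows whose supports have size at least two and lie in distinct triangles.

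*Proof.* Write $Y=Y_\gamma$. The triangle $\Theta_i$ meets $Y$ exactly when $i$ belongs to
$$Y^+=Y\cup(Y-(1,0))\cup(Y-(0,1)).$$
Row $i$ of $A$ is a nonnegative combination of rows of $W_\gamma$. For $i\in Y^+$, one of these rows is supported in $\Theta_i$ and is nonzero at a point of $Y$. Its support has size at least two, so it lies in no other triangle. Counting rows gives $(g-|Y|)+|Y^+|\le g+c$, that is, $|Y^+\setminus Y|\le c$.

Call a horizontal or vertical circle of the torus *mixed* if it meets both $Y$ and its complement. Each mixed circle contains a point of $Y^+\setminus Y$. So at most $c$ of the $3c$ circles in each direction are mixed.

Every unmixed horizontal circle meets every unmixed vertical one. All unmixed circles therefore lie on the same side, and the other side is confined to at most $c^2$ crossings of mixed circles. Since $|Y|>c^2$, we obtain $|Y^+|\ge|Y|\ge g-c^2$. ∎

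*Proof of Theorem 7.1.* It remains to prove the second implication of (4). We establish three facts.

*The root is fine.* At the root, every $p_j$ is testable. By Lemma 7.2, the unit row $e_j^{\mathsf T}$ is a nonnegative combination of rows of $W_\gamma$. So $Y_\gamma$ is empty.

*A neighbor of a fine node is fine, in either direction of the edge.* Suppose $\gamma$ is fine and its neighbor $\gamma'$ is not. At least $g-2c^2-c$ indices belong both to the distinct singleton rows of $W_\gamma$ and to the rows of $W_{\gamma'}$ given by Lemma 7.4.

Restrict $W_\gamma-W_{\gamma'}$ to these indices. Every row is nonzero. Every column has at most four nonzero entries, one from a singleton and three from triangles. By Lemma 7.3, at most $c$ columns span all the others, so there are at most $4c$ nonzero rows. This contradicts $g-2c^2-c=7c^2-c>4c$.

*A rejecting configuration is not fine.* At such a node, Lemma 7.2 gives $U_\gamma u_{b_i}=k_{b_i}\kappa e_i$. By nonnegativity, $U_\gamma$ has a column with support $\{i\}$ for each $i\in G$. Choose one for each $i$. At most $c$ columns remain.

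If a remaining column corresponds to a nonzero row of $W_\gamma$, its support is contained in that of a column of $A$. It therefore contributes to at most three rows of $A$. So at least $g-3c$ rows of $A$ are multiples of single, distinct rows of $W_\gamma$. These rows have supports of size three, and $g-3c>c^2+c$. The node is not fine.

If the machine rejects, an undirected path joins the root to a rejecting configuration, which contradicts these three facts. Hence $\mathrm{pl}(N,C)>g+c$. ∎

## 8. Conclusion

For reversible families of plain nets, the best polyhedral reduction is an optimal extended formulation of the limit shape, up to three places. Requiring only equality of traces does not lower this bound. Requiring a partition of the state space replaces extension complexity by the number of facets. Rules that introduce silent transitions can thus save exponentially many places that no partition-preserving rule can remove. For general plain nets, the optimum cannot be computed, although each proposed reduction can be checked [3].

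We have counted only places, and our constructions may use many transitions and large weights. The trade-off between these quantities remains to be studied. We also leave open whether the optimum is computable for reversible families: Theorem 5.4 expresses it, within three places, by rational extension complexity, but gives no algorithm for that quantity.

## References

[1] Berthomieu B, Le Botlan D, Dal Zilio S. Petri net reductions for counting markings. SPIN, 2018.

[2] Amat N, Berthomieu B, Dal Zilio S. A polyhedral abstraction for Petri nets and its application to SMT-based model checking. *Fundamenta Informaticae* 187(2–4), 2022.

[3] Amat N, Dal Zilio S, Le Botlan D. On the complexity of proving polyhedral reductions. *Fundamenta Informaticae* 192(3–4), 2024. arXiv:2306.01466.

[4] Berthelot G. Transformations and decompositions of nets. *Petri Nets: Central Models and Their Properties*, LNCS 254, 1987.

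[5] Yannakakis M. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences* 43(3), 1991.

[6] Almagor S, Avni G, Sinclair-Banks H, Yeshurun A. Dimension-minimality and primality of counter nets. FoSSaCS, 2024. arXiv:2307.14492.

[7] Chen W, Fu Y, Zheng Y. Improving reachability in vector addition systems through pumpability. arXiv:2604.24095, 2026.

[8] Ginsburg S, Spanier E. Semigroups, Presburger formulas, and languages. *Pacific Journal of Mathematics* 16(2), 1966.

[9] Eilenberg S, Schützenberger MP. Rational sets in commutative monoids. *Journal of Algebra* 13(2), 1969.

[10] Leroux J. Compiling Petri net mutual reachability in Presburger. arXiv:2210.09931, 2022.

[11] Hoffman AJ. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards* 49(4), 1952.

[12] Hopcroft J, Pansiot JJ. On the reachability problem for 5-dimensional vector addition systems. *Theoretical Computer Science* 8(2), 1979.

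[13] Diaconis P, Sturmfels B. Algebraic algorithms for sampling from conditional distributions. *Annals of Statistics* 26(1), 1998.

[14] Karp RM, Miller RE. Parallel program schemata. *Journal of Computer and System Sciences* 3(2), 1969.

[15] Fiorini S, Rothvoß T, Tiwary HR. Extended formulations for polygons. *Discrete & Computational Geometry* 48(3), 2012. Numbering as in arXiv:1107.0371.

[16] Minsky M. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[17] Post EL. Recursive unsolvability of a problem of Thue. *Journal of Symbolic Logic* 12(1), 1947.
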